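\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{fact}{Fact}
\newcommand{\mb}{\mathbf}
\newcommand{\Sg}{\mathbf{\Sigma}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title{Secret Keys from Closure Phases: Two-Way Key Agreement for Gaussian Vectors and Stationary Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine when two terminals that communicate publicly in both directions can extract secret key at a positive rate from scalar stationary Gaussian processes, against an eavesdropper who observes a third one. If the joint spectral density has a log-integrable determinant, the key capacity vanishes exactly when, at almost every frequency, the product $S_{XY}S_{YZ}S_{ZX}$ of the cross-spectra is real and nonnegative and the coherences satisfy $\rho_{XY}\le\rho_{XZ}\rho_{YZ}$. Thus a nonzero phase of this product on a set of positive measure always yields key, although the phase is irrelevant under one-way communication.
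For memoryless Gaussian vectors we prove that the capacity vanishes exactly when the eavesdropper can make the terminals conditionally independent by linear processing and added noise, under any one of three hypotheses: her cross-covariances with the terminals have nested ranges; one of them has rank at most one; or she observes a linear function of the jointly nondegenerate vectors of the terminals.
Almost every memoryless Gaussian source has positive capacity if and only if the dimensions satisfy $d_Z\le d_X+d_Y-2$.
The scheme applies advantage distillation to powers of complex Gaussian variables.
\end{abstract}

\section{Introduction}\label{sec1}
In the source model of secret key agreement \cite{maurer,ac}, terminals A and B observe correlated data $\mathbb{X}$ and $\mathbb{Y}$. They talk in public in order to agree on a key that is hidden from an eavesdropper who observes $\mathbb{Z}$.

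For Gaussian sources and a single message from A to B, the problem is well understood. Building on Watanabe and Oohama \cite{wo}, Liu, Cuff and Verd\'u \cite{lcv} found the key per bit of communication for Gaussian vectors, and a water-filling formula for scalar stationary Gaussian processes in the Wiener class. Their formula involves only the coherences
\begin{align}
\rho_{XY}(\omega):=\frac{|S_{XY}(\omega)|}{\sqrt{S_X(\omega)S_Y(\omega)}}
\end{align}
and $\rho_{XZ}(\omega)$, and a frequency contributes only if $\rho_{XY}>\rho_{XZ}$. A step of their proof is to filter $\mathbb{Y}$ and $\mathbb{Z}$ so that $S_{XY}$ and $S_{XZ}$ become nonnegative.

Local filters can remove the phases of two cross-spectra, but in general not of all three. The quantity
\begin{align}\label{closure}
\phi(\omega):=\arg\big(S_{XY}(\omega)S_{YZ}(\omega)S_{ZX}(\omega)\big)
\end{align}
is unchanged by invertible filtering at any of the three locations. Following radio interferometry \cite{jennison}, we call it the \emph{closure phase}. It has no effect on the one-way capacity. Does it have any cryptographic value?

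We show that it does, as soon as B may send one message before A speaks. For scalar processes whose joint spectral density has a log-integrable determinant, the two-way key capacity is zero if and only if
\begin{align}\label{disp}
S_{XY}S_{YZ}S_{ZX}\in[0,\infty)\quad\text{and}\quad\rho_{XY}\le\rho_{XZ}\,\rho_{YZ}\quad\text{almost everywhere.}
\end{align}
Hence a closure phase that is nonzero on a set of positive measure gives a positive key rate, however weakly the terminals are correlated with each other and however strongly with the eavesdropper. An arbitrarily faint echo can turn a useless source into a useful one (Example~\ref{ex1}).

For memoryless Gaussian vectors, the role of the phase is taken by the asymmetry of a matrix. Suppose all three vectors have length $L$, and $\Sg_Z$, $\Sg_{XZ}$ and $\Sg_{ZY}$ are invertible. Then the capacity is zero if and only if $\Sg_Z^{1/2}\Sg_{XZ}^{-1}\Sg_{XY}\Sg_{ZY}^{-1}\Sg_Z^{1/2}$ is symmetric with eigenvalues in $[0,1]$. For $L\ge2$ this fails for almost every source. More generally, the eavesdropper can prevent key agreement on a set of sources of positive measure exactly when her dimension is at least $d_X+d_Y-1$. Against a single message, in either direction, dimension $\max\{d_X,d_Y\}$ is enough. All our results concern the positivity of the capacity rather than its value, and some vector sources remain undecided (Section~\ref{sec6}).

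That interaction can overcome a better informed eavesdropper was discovered by Maurer \cite{maurer}, whose repetition protocol is known as advantage distillation. Maurer and Wolf \cite{mw} observed that there is no key if the eavesdropper can process her observation so that the terminals become conditionally independent. For finite alphabets, multi-letter criteria for positivity were given by Orlitsky and Wigderson \cite{ow}, who showed that two messages suffice, and by Gohari, G\"unl\"u and Kramer \cite{ggk}. These criteria involve a search over all blocklengths. Pauwels, Gisin and Renner \cite{pgr} recently proved that the condition of Maurer and Wolf is not necessary for zero capacity, that is, \emph{bound information} exists. By our results it does not occur in the Gaussian classes that we characterize. For Gaussian noise and Gaussian quantum states, advantage distillation has been carried out by selecting on the observed amplitudes \cite{naito,nav}. The usual criterion of this kind, which keeps two points at each terminal, is the case of degree one of our test and cannot give \eqref{disp} (Remark~\ref{rem_ad}).

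The new step is to raise complex linear observations to a power. This commutes with the eavesdropper's conditional expectation, and it multiplies the closure phase until the sign of a correlation is reversed. The closest precedent we know is in \cite{pgr}, where ternary parity checks extract key from a family of finite sources on which earlier protocols had failed. The phase of a triple product also appears in \cite{ms}, for a quantum eavesdropper, as an obstruction to a converse method. Our own converses are applications of known bounds \cite{mw,ga}.

\emph{Organization. }Section~\ref{sec2} defines the model and two conditions on a covariance matrix. Section~\ref{sec3} states the results, first for vectors and then for processes. The coding scheme is given in Section~\ref{sec4} and is carried over to sources with memory in Section~\ref{sec5}. Section~\ref{sec6} describes what remains open. The matrix analysis and the converses are in the appendices.

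\section{Preliminaries}\label{sec2}
\subsection{Key Generation with Two-Way Communication}
Logarithms are natural, $^*$ is the conjugate transpose, $\|\cdot\|$ is the Euclidean or operator norm, and $\preceq$ is the positive-semidefinite order.

Let $\mathbb{X},\mathbb{Y},\mathbb{Z}$ be zero mean, jointly stationary, jointly Gaussian processes with values in $\mathbb{R}^{d_X},\mathbb{R}^{d_Y},\mathbb{R}^{d_Z}$. We assume that they have a joint spectral density $\mb{S}(\omega)$, so that the covariance between times $s$ and $t$ is $\frac1{2\pi}\int_{-\pi}^{\pi}e^{\ii(s-t)\omega}\mb{S}(\omega)\,{\rm d}\omega$. Note that $\mb{S}(-\omega)=\overline{\mb{S}(\omega)}$. The blocks of $\mb{S}$ are written $\mb{S}_X,\mb{S}_{XY}$, and so on. For a memoryless source $\mb{S}$ is a constant real covariance matrix, with blocks $\Sg_X,\Sg_{XY}$, and so on. Throughout, $\mb{S}_Z$ is assumed nonsingular almost everywhere. For memoryless sources this only means that redundant coordinates of $\mb{Z}$ have been deleted.

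Terminals A and B and the eavesdropper observe $\mb{X}^n$, $\mb{Y}^n$ and $\mb{Z}^n$, respectively. The terminals have independent local randomness. They exchange finitely many public messages from finite alphabets, with transcript $W$, and then compute $K$ and $\hat K$ in a finite set $\mathcal{K}$. As in \cite{lcv}, we require
\begin{align}
\epsilon_n:=\mathbb{P}[K\ne\hat K]\to0,\qquad
\nu_n:=\log|\mathcal{K}|-H(K|W,\mb{Z}^n)\to0 .
\end{align}
The \emph{two-way key capacity} $C$ is the supremum of $\liminf_n\frac1n\log|\mathcal{K}|$ over such sequences of schemes.

\subsection{Decoupling and the Power Test}
The next definitions apply both to a real covariance matrix and to a value $\mb{S}(\omega)$ of a spectral density. We use the notation of the former. Put
\begin{align}
\mb{E}_X:=\Sg_Z^{-1/2}\Sg_{ZX},\qquad \mb{E}_Y:=\Sg_Z^{-1/2}\Sg_{ZY}.
\end{align}
To vectors $\mb{u}\in\mathbb{C}^{d_X}$ and $\mb{v}\in\mathbb{C}^{d_Y}$, which are complex even when the source is real, associate
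\begin{align}\label{four}
\gamma:=\mb{u}^*\Sg_{XY}\mb{v},\qquad
\hat\gamma:=(\mb{E}_X\mb{u})^*\mb{E}_Y\mb{v},\qquad
\sigma:=\|\mb{E}_X\mb{u}\|,\qquad
\tau:=\|\mb{E}_Y\mb{v}\| .
\end{align}
Here $\gamma$ is the covariance of $\mb{u}^*\mb{X}$ and $\mb{v}^*\mb{Y}$. The eavesdropper's estimates of these variables have covariance $\hat\gamma$ and variances $\sigma^2$ and $\tau^2$.

\begin{defn}
The matrix is \emph{decouplable} if there is a Hermitian $\mb{M}$ with
\begin{align}\label{dec}
\Sg_{XY}=\mb{E}_X^*\mb{M}\mb{E}_Y,\qquad \mb{0}\preceq\mb{M}\preceq\mb{I}.
\end{align}
\end{defn}
For a real source, $\mb{M}$ can be replaced by its real part. With an independent standard Gaussian vector $\mb{N}$, the eavesdropper can then form
\begin{align}\label{J}
\mb{J}:=\mb{M}^{1/2}\Sg_Z^{-1/2}\mb{Z}+(\mb{I}-\mb{M})^{1/2}\mb{N}.
\end{align}
Since $\Sg_J=\mb{I}$ and $\Sg_{XJ}\Sg_{JY}=\Sg_{XY}$, the vectors $\mb{X}$ and $\mb{Y}$ are independent given $\mb{J}$.

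\begin{defn}
The matrix \emph{passes the test of degree $k$} if, for some $\mb{u}$ and $\mb{v}$,
\begin{align}\label{test}
|2\gamma^k-\hat\gamma^k|>(\sigma\tau)^k .
\end{align}
It \emph{passes the power test} if this holds for some integer $k\ge1$.
\end{defn}

\begin{defn}
The matrix is \emph{nested} if the range of one of $\Sg_{ZX}$, $\Sg_{ZY}$ contains the range of the other.
\end{defn}
Nestedness is automatic if $d_Z=1$, or if either cross-covariance has rank $d_Z$. All three definitions are symmetric in the two terminals.

\section{Main Results}\label{sec3}
Whenever we prove that $C>0$, the scheme consists of one message from B followed by one from A, both of finite rate. By time sharing, the key rate is then positive under every positive limit on the communication rate.

\subsection{Two-Way Key Generation from Gaussian Vectors}
\begin{theorem}\label{thm1}
For a memoryless Gaussian source of any dimensions:
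\begin{enumerate}
\item if the covariance matrix passes the power test, then $C>0$;
\item if the covariance matrix is decouplable, then $C=0$.
\end{enumerate}
\end{theorem}
Part 1) is proved in Section~\ref{sec4}. Part 2) is the bound of \cite{mw} applied to \eqref{J}; see Appendix~\ref{app_conv}.

The power test is most effective when the eavesdropper has the same estimate for one of A's variables as for one of B's.
\begin{lemma}\label{lem_null}
If $\mb{E}_X\mb{u}=\mb{E}_Y\mb{v}$ and $\gamma\notin[0,\infty)$, then the power test is passed.
\end{lemma}
\begin{proof}
Here $\hat\gamma=\sigma\tau\ge0$, so \eqref{test} holds whenever $\re\gamma^k<0$. Write $\gamma=|\gamma|e^{\ii\phi}$ with $0<|\phi|\le\pi$. The least $k$ with $k|\phi|>\pi/2$ satisfies $k|\phi|\le\pi$, and therefore $\re\gamma^k<0$.
\end{proof}

Under each of the following hypotheses, the two parts of Theorem~\ref{thm1} leave no gap.
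\begin{lemma}\label{lem_alt}
Suppose that one of the following holds:
\begin{enumerate}
\item[(a)] the matrix, real or complex, is nested;
\item[(b)] it is real, and $\Sg_{ZX}$ or $\Sg_{ZY}$ has rank at most one;
\item[(c)] it is real, $(\mb{X},\mb{Y})$ has nonsingular covariance, and $\mb{Z}$ is a linear function of $(\mb{X},\mb{Y})$.
\end{enumerate}
If the matrix does not pass the power test, then it is decouplable.
\end{lemma}
\begin{proof}
See Appendices~\ref{app_crit} and~\ref{app_alt}.
\end{proof}

Theorem~\ref{thm1} and Lemma~\ref{lem_alt} together give the characterization.
\begin{theorem}\label{thm2}
A memoryless Gaussian source that satisfies (a), (b) or (c) of Lemma~\ref{lem_alt} has $C=0$ if and only if its covariance matrix is decouplable.
\end{theorem}

Condition \eqref{dec} is a semidefinite feasibility problem. In the square case it can be solved for $\mb{M}$.
\begin{corollary}\label{cor1}
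If $d_X=d_Y=d_Z$ and $\Sg_{XZ}$, $\Sg_{ZY}$ are invertible, then the memoryless source has $C=0$ if and only if
\begin{align}
\Sg_Z^{1/2}\Sg_{XZ}^{-1}\Sg_{XY}\Sg_{ZY}^{-1}\Sg_Z^{1/2}
\end{align}
is symmetric and has all its eigenvalues in $[0,1]$.
\end{corollary}

\begin{remark}
A product of independent sources, each covered by Theorem~\ref{thm2}, has zero capacity if and only if every factor does. Indeed, the matrices $\mb{M}$ of the factors form a block diagonal solution of \eqref{dec}.
\end{remark}

\begin{remark}\label{rem_ad}
Degree one corresponds to classical advantage distillation. The criterion of \cite[Corollary~1]{ggk}, written for densities, asks for two points $(\mb{x}_1,\mb{y}_1)$, $(\mb{x}_2,\mb{y}_2)$ such that the Chernoff information between the two conditional laws of $\mb{Z}$ is less than
$\frac12\log\frac{p(\mb{x}_1,\mb{y}_1)p(\mb{x}_2,\mb{y}_2)}{p(\mb{x}_1,\mb{y}_2)p(\mb{x}_2,\mb{y}_1)}$.
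Consider a nondegenerate Gaussian source. Let $\Sg$ and $\Sg_c$ be the covariance of $(\mb{X},\mb{Y})$ and its conditional covariance given $\mb{Z}$, and let $\tilde\Sg$ be $\Sg$ with its off-diagonal blocks negated. If $\mb{d}$ is the difference of the two points, the two quantities are
\begin{align}
\tfrac18\mb{d}^{\top}(\Sg_c^{-1}-\Sg^{-1})\mb{d}
\qquad\text{and}\qquad
\tfrac18\mb{d}^{\top}(\tilde\Sg^{-1}-\Sg^{-1})\mb{d}.
\end{align}
So the criterion can be met exactly when $\Sg_c\not\preceq\tilde\Sg$, and using blocks of samples does not change this condition. The quadratic form of $\tilde\Sg-\Sg_c$ is $\sigma^2+\tau^2+2\re(\hat\gamma-2\gamma)$, so the condition is the test of degree one. That test and decouplability are analogous to the partial transpose test and separability for Gaussian quantum states \cite{ww}.
\end{remark}

\subsection{The Dimension Needed by the Eavesdropper}
The next result needs none of the hypotheses of Lemma~\ref{lem_alt}.
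\begin{theorem}\label{thm3}
Fix $d_X,d_Y,d_Z\ge1$, and consider the memoryless Gaussian sources with positive definite covariance matrix.
\begin{enumerate}
\item If $d_Z\le d_X+d_Y-2$, then $C>0$ outside a set of covariance matrices of Lebesgue measure zero.
\item If $d_Z\ge d_X+d_Y-1$, then $C=0$ on a nonempty open set of covariance matrices.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app_dim}.
\end{proof}
\begin{remark}
If $\Sg_{ZX}$ and $\Sg_{ZY}$ are injective and $\Sg_{XY}$ is small enough, the one-way capacity vanishes in both directions by \cite[Theorem~5]{lcv}. This happens on an open set as soon as $d_Z\ge\max\{d_X,d_Y\}$. For two terminals of dimension $L$, one extra message therefore raises the dimension needed by the eavesdropper from $L$ to $2L-1$.
\end{remark}

\subsection{Two-Way Key Generation from Stationary Gaussian Processes}
For sources with memory the two conditions apply frequency by frequency. The converse needs the regularity condition
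\begin{align}\label{reg}
\int_{-\pi}^{\pi}\log\det\mb{S}(\omega)\,{\rm d}\omega>-\infty,
\end{align}
which ensures that the eavesdropper loses little by seeing only $n$ samples. The spectra need not be continuous or bounded.

\begin{theorem}\label{thm4}
For jointly stationary Gaussian processes of any dimensions, as in Section~\ref{sec2}:
\begin{enumerate}
\item if $\mb{S}(\omega)$ passes the power test on a set of positive measure, then $C>0$, even if the eavesdropper observes all of $\mathbb{Z}$;
\item if \eqref{reg} holds and $\mb{S}(\omega)$ is decouplable almost everywhere, then $C=0$.
\end{enumerate}
Consequently, if \eqref{reg} holds and $\mb{S}(\omega)$ is nested almost everywhere, then $C=0$ if and only if $\mb{S}(\omega)$ is decouplable almost everywhere.
\end{theorem}
Part 1) is proved in Section~\ref{sec5} and part 2) in Appendix~\ref{app_conv}. The last assertion then follows from Lemma~\ref{lem_alt}(a). It settles every source that satisfies \eqref{reg} and has a scalar eavesdropper.

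\begin{corollary}\label{cor2}
For scalar processes that satisfy \eqref{reg}, $C=0$ if and only if \eqref{disp} holds.
\end{corollary}
\begin{proof}
At a frequency where $S_{XZ}S_{ZY}=0$, both \eqref{dec} and the conditions in \eqref{disp} say that $S_{XY}=0$. Elsewhere, \eqref{dec} says that
\begin{align}\label{Mscalar}
M(\omega):=\frac{S_{XY}S_Z}{S_{XZ}S_{ZY}}=\frac{\rho_{XY}}{\rho_{XZ}\,\rho_{YZ}}\,e^{\ii\phi}
\end{align}
lies in $[0,1]$.
\end{proof}

The test of degree one detects only the values of $M(\omega)$ outside the disc $|2M-1|\le1$. The higher degrees shrink this disc to its diameter.

\begin{example}[A Faint Echo]\label{ex1}
Let $\mathbb{X},\mathbb{N},\mathbb{N}'$ be independent white Gaussian processes of unit variance. For $0<s<1$ and $|\alpha|<1$, let
\begin{align}
Y_t=X_t+\alpha X_{t-1}+N_t,\qquad Z_t=X_t+Y_t+sN'_t .
\end{align}
Then $\det\mb{S}=s^2$ and, with $G:=1+\alpha e^{-\ii\omega}$,
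\begin{align}
M(\omega)=\frac{|1+G|^2+1+s^2}{|1+G|^2+1+1/\overline{G}} .
\end{align}
For $\alpha=0$ this equals $(5+s^2)/6\in(0,1)$, so $C=0$. For $\alpha\ne0$ it is nonreal almost everywhere, so $C>0$. By part 1) of Theorem~\ref{thm4}, the latter conclusion holds even for $s=0$.

At $\alpha=0$ we have $\rho_{XY}^2=\frac12$, $\rho_{XZ}^2>\frac23$ and $\rho_{YZ}^2>\frac34$. Hence for small $\alpha$ the one-way capacity is zero in both directions \cite[Theorem~6]{lcv}. The test of degree one also fails at every frequency when $\alpha$ is small.
\end{example}

\section{Achievability for Memoryless Sources}\label{sec4}
We begin with a sufficient condition in terms of second moments. It is a small-signal form of the criterion in \cite{ggk}, and its protocol is that of \cite{maurer}. We include a proof because the eavesdropper's alphabet is continuous.

\begin{lemma}\label{lem_var}
Let $(X,Y,Z)$ be a memoryless source with values in Euclidean spaces. Suppose $f=f(X)$ and $g=g(Y)$ are real, have zero mean and finite variance, and satisfy
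\begin{align}\label{var}
\Var\big(\E[f+g\,|\,Z]\big)<4\,\E[fg].
\end{align}
Then a positive key rate is achievable with one message from B followed by one from A, both of finite rate.
\end{lemma}
\begin{proof}
Both sides of \eqref{var} are continuous in $L^2$. After truncating, centering and scaling by a common factor, we may assume $|f|,|g|\le1$.

\emph{Step 1: quantization.} For $0<\delta<1$, the terminals use their local randomness to draw signs $U,V\in\{\pm1\}$ with $\E[U|X]=\delta f$ and $\E[V|Y]=\delta g$. For $t=\pm1$ put
\begin{align}
p_t(z):=\mathbb{P}[U=V=t\,|\,Z=z]
=\tfrac14\big(1+t\delta\,\E[f+g|Z=z]+\delta^2\,\E[fg|Z=z]\big),
\end{align}
and note that $p_t\ge(1-\delta)^2/4$. Define
\begin{align}
q&:=\mathbb{P}[U\ne V]=\tfrac12\big(1-\delta^2\E[fg]\big),\\
b&:=2\,\E\sqrt{p_1(Z)p_{-1}(Z)}
=\tfrac12\Big(1+\delta^2\E[fg]-\tfrac{\delta^2}{2}\Var\big(\E[f+g|Z]\big)\Big)+O(\delta^4).
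\end{align}
By \eqref{var} we can fix $\delta$ so small that $b>q$.

\emph{Step 2: repetition.} For a block of $m$ samples, B draws a uniform sign $L_0$ and announces $T_j=L_0V_j$ for $j\le m$. If the $m$ products $U_jT_j$ agree, A lets $L$ be their common value. Otherwise she sets $L=0$. She announces $|L|$. Now B knows $\hat L:=|L|L_0$, and the eavesdropper knows $O:=(Z^m,T^m,|L|)$.

We have $L\ne\hat L$ only if $U_j\ne V_j$ for all $j$. By Fano's inequality, there is a constant $c_1$ with
\begin{align}\label{fano}
H(L|\hat L)\le c_1 m q^m .
\end{align}

Given $O$, the variable $L$ is either zero or a sign. The binary entropy of $p$ is at least $\min\{p,1-p\}$, so $H(L|O)\ge\E\min_{l=\pm1}\mathbb{P}[L=l|O]$. Considering the event that $L_0=l$ and $U_j=V_j=lt_j$ for all $j$, we get
\begin{align}
\mathbb{P}[L=l,\,T^m=t^m\,|\,Z^m=z^m]\ge\frac12\prod_{j=1}^m p_{lt_j}(z_j),\qquad l=\pm1 .
\end{align}
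Using $\min\{x,y\}=\sqrt{xy}\,e^{-\frac12|\log(x/y)|}$, we obtain
\begin{align}
H(L|O)\ge\frac12\sum_{t^m}\E\min_{l=\pm1}\prod_{j=1}^m p_{lt_j}(Z_j)
=\frac{b^m}{2}\,\tilde\E\exp\Big(-\frac12\Big|\sum_{j=1}^m T_j\log\frac{p_1(Z_j)}{p_{-1}(Z_j)}\Big|\Big).
\end{align}
Under $\tilde\E$ all the variables are independent, the $T_j$ are uniform signs, and the $Z_j$ have density $2\sqrt{p_1p_{-1}}/b$ with respect to $P_Z$. The terms of the last sum are independent, bounded and centered. Jensen's inequality therefore gives
\begin{align}\label{eve}
H(L|O)\ge\tfrac12\,b^m e^{-c_2\sqrt m}
\end{align}
for a constant $c_2$. Since $b>q$, by \eqref{fano} and \eqref{eve} we can fix $m$ with $H(L|O)>H(L|\hat L)$.

\emph{Step 3: binning.} Choose $r>H(L|\hat L)$ and $R>0$ with $r+R<H(L|O)$, and run Step 2 on $N$ blocks. Let $\Phi=(\Phi_1,\Phi_2)$ be a uniformly random function from $\{0,\pm1\}^N$ to $\{1,\dots,M_1\}\times\{1,\dots,M_2\}$, where $M_1=\lceil e^{Nr}\rceil$ and $M_2=\lceil e^{NR}\rceil$. Terminal A appends $\Phi_1(L^N)$ to her message and takes $K=\Phi_2(L^N)$. By the Slepian--Wolf theorem \cite{sw}, B recovers $L^N$ with an error probability whose average over $\Phi$ tends to zero.

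For secrecy we argue as in \cite{hayashi}. For each value of $\Phi$,
\begin{align}
\nu_n\le\log(M_1M_2)-H(\Phi(L^N)|O^N)
=\E\log\Big(M_1M_2\sum_{l^N:\,\Phi(l^N)=\Phi(L^N)}P(l^N|O^N)\Big).
\end{align}
Average over $\Phi$ and move this average inside the logarithm. For $0<\theta\le1$ the result is at most
\begin{align}
\E\log\big(1+M_1M_2P(L^N|O^N)\big)\le\theta^{-1}(M_1M_2)^{\theta}\big(\E[P(L|O)^{\theta}]\big)^N .
\end{align}
Since $-\theta^{-1}\log\E[P(L|O)^\theta]\to H(L|O)$ as $\theta\downarrow0$, this tends to zero for a small fixed $\theta$. Hence some choice of $\Phi$ makes $\epsilon_n+\nu_n\to0$, with key rate $R/m$.
\end{proof}

\begin{lemma}\label{lem_pow}
Let A and B observe complex scalars $\xi$ and $\eta$, and the eavesdropper a complex vector $Z$, from a memoryless, jointly circularly symmetric Gaussian source. Put $\hat\xi=\E[\xi|Z]$, $\hat\eta=\E[\eta|Z]$, and
\begin{align}
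\gamma=\E[\xi\eta^*],\qquad\hat\gamma=\E[\hat\xi\hat\eta^*],\qquad\sigma^2=\E|\hat\xi|^2,\qquad\tau^2=\E|\hat\eta|^2 .
\end{align}
If \eqref{test} holds for some $k\ge1$, then the conclusion of Lemma~\ref{lem_var} holds.
\end{lemma}
\begin{proof}
The error $\xi-\hat\xi$ is circularly symmetric and independent of $Z$, so all its positive powers have zero mean. The binomial theorem gives $\E[\xi^k|Z]=\hat\xi^k$, and likewise $\E[\eta^k|Z]=\hat\eta^k$. Any jointly circularly symmetric Gaussian variables $\xi_1,\xi_2$ satisfy \cite{reed}
\begin{align}
\E[\xi_1^k\xi_2^k]=0,\qquad \E[\xi_1^k(\xi_2^*)^k]=k!\,(\E[\xi_1\xi_2^*])^k .
\end{align}
Take $f=\re(\lambda\xi^k)$ and $g=\re(\eta^k)$, where $\lambda\in\mathbb{C}$. These have zero mean, and
\begin{align}
4\,\E[fg]-\Var\big(\E[f+g|Z]\big)
=\frac{k!}{2}\Big(2\re\big[\lambda(2\gamma^k-\hat\gamma^k)\big]-|\lambda|^2\sigma^{2k}-\tau^{2k}\Big).
\end{align}
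Choose the argument of $\lambda$ so that $\lambda(2\gamma^k-\hat\gamma^k)>0$. By \eqref{test}, the right side is then positive for a suitable $|\lambda|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm1}, part 1)]
Group the samples in pairs, and apply Lemma~\ref{lem_pow} to
\begin{align}
\xi=\frac{\mb{u}^*(\mb{X}_1+\ii\mb{X}_2)}{\sqrt2},\qquad
\eta=\frac{\mb{v}^*(\mb{Y}_1+\ii\mb{Y}_2)}{\sqrt2},\qquad
Z=\frac{\mb{Z}_1+\ii\mb{Z}_2}{\sqrt2}.
\end{align}
These are jointly circularly symmetric, and their parameters are those in \eqref{four}.
\end{proof}

\section{Reduction to Memoryless Sources and Achievability of Theorem~\ref{thm4}}\label{sec5}
The terminals will convert their observations, by local operations, into a linear number of \emph{exactly} independent copies of a source covered by Lemma~\ref{lem_pow}. The approximation errors are absorbed by strengthening the eavesdropper. The Toeplitz notation $\mb{T}_n$ is recalled in Appendix~\ref{app_toep}.

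\emph{Step 1: choice of a frequency.} The set on which the power test is passed is symmetric about the origin, so it meets $(0,\pi)$ in positive measure. Almost every value of a measurable function lies in its essential range. We can therefore choose $\omega_0\in(0,\pi)$ such that:
\begin{itemize}
\item $\mb{S}_Z(\omega_0)$ is nonsingular, and \eqref{test} holds at $\omega_0$ for some $\mb{u},\mb{v},k$;
\item $\{\omega\in(0,\pi):\|\mb{S}(\omega)-\mb{S}(\omega_0)\|<\epsilon\}$ has positive measure for every $\epsilon>0$.
\end{itemize}
Below, $\gamma,\hat\gamma,\sigma,\tau$ are the values at $\omega_0$. Since $|\hat\gamma|\le\sigma\tau$, \eqref{test} forces $\gamma\ne0$. Fix $\delta>0$ such that \eqref{test} remains true when $\sigma^2$ and $\tau^2$ are both increased by $\delta$.

Let $\mb{P}(\omega)$ be the $2\times2$ spectral density of $(\xi_t,\eta_t):=(\mb{u}^*\mb{X}_t,\mb{v}^*\mb{Y}_t)$. Let $\hat{\mb{P}}(\omega)\preceq\mb{P}(\omega)$ be the spectral density of the conditional mean of this pair given $\mathbb{Z}$. Their entries are given by the usual formulas in $\mb{S}(\omega)$, which are continuous at $\mb{S}(\omega_0)$. Denote their values at $\omega_0$ by $\mb{P}_0$ and $\hat{\mb{P}}_0$. Then $(\mb{P}_0)_{12}=\gamma$ and
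\begin{align}
\hat{\mb{P}}_0=\begin{pmatrix}\sigma^2&\hat\gamma\\ \hat\gamma^*&\tau^2\end{pmatrix}.
\end{align}

\emph{Step 2: projection.} Define the integrable function
\begin{align}
\psi(\omega):=\begin{cases}
\|\mb{P}(\omega)-\mb{P}_0\|+\|\hat{\mb{P}}(\omega)-\hat{\mb{P}}_0\|,&0<\omega<\pi,\\
\|\mb{P}(\omega)\|+\|\mb{P}_0\|,&-\pi<\omega\le0 .
\end{cases}
\end{align}
Let $0<\epsilon<1$, to be fixed in Step 3. Let $\mb{Q}$ be an $n\times N$ matrix whose columns are an orthonormal basis for the span of the eigenvectors of $\mb{T}_n(\psi)$ with eigenvalues at most $\epsilon$. By Step 1, the set $\{\psi\le\epsilon/2\}$ has positive measure. Fact~\ref{fact_dist} then gives
\begin{align}\label{linear}
\liminf_{n\to\infty}N/n>0 .
\end{align}
Terminal A computes $\mb{Q}^*\xi^n$, and B computes $\mb{Q}^*\eta^n$.

Using the spectral representation, split $(\xi_t,\eta_t)$ into its parts of positive and of negative frequency. Their spectral densities $\mb{P}^+=\mb{P}1_{(0,\pi)}$ and $\mb{P}^-=\mb{P}1_{(-\pi,0)}$ satisfy
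\begin{align}
-\psi\mb{I}\preceq\mb{P}^+-\mb{P}_0\preceq\psi\mb{I},\qquad \mb{P}^-\preceq\psi\mb{I}.
\end{align}
The map $\mb{T}_n$ preserves order, and $\mb{Q}^*\mb{T}_n(\psi)\mb{Q}\preceq\epsilon\mb{I}$. So after projection, the positive part has covariance within $\epsilon$ of $\mb{P}_0\otimes\mb{I}_N$ in norm, and the negative part has covariance of norm at most $\epsilon$. The positive part is circularly symmetric, because its complex conjugate has only negative frequencies and is therefore orthogonal to it. The same statements hold for the conditional means, with $\hat{\mb{P}}_0$ in place of $\mb{P}_0$.

Now regard the two projections as real vectors $\mb{X}',\mb{Y}'\in\mathbb{R}^{2N}$. Let $\Sg'$ be their joint covariance, and $\hat\Sg'$ the covariance of their conditional mean given $\mathbb{Z}$. For a $2\times2$ matrix $\mb{A}\succeq\mb{0}$, write $[\mb{A}]$ for the real covariance of $N$ independent circularly symmetric pairs with complex covariance $\mb{A}$. In particular $[\mb{I}]=\frac12\mb{I}$. Bounding the cross terms between the two parts by the Cauchy--Schwarz inequality, we get
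\begin{align}\label{close}
\|\Sg'-[\mb{P}_0]\|\le c\sqrt\epsilon,\qquad\|\hat\Sg'-[\hat{\mb{P}}_0]\|\le c\sqrt\epsilon,
\end{align}
where $c$ depends only on $\mb{P}_0$.

\emph{Step 3: exact correction.} The off-diagonal block $[\mb{P}_0]_{12}$ is $|\gamma|/2$ times an orthogonal matrix. For small $\epsilon$ the block $\Sg'_{12}$ is therefore invertible, and $\mb{R}:=(\Sg'_{12})^{-1}[\mb{P}_0]_{12}$ is within $O(\sqrt\epsilon)$ of $\mb{I}$, uniformly in $n$. Terminal B replaces $\mb{Y}'$ by $\mb{R}^{\top}\mb{Y}'$. Keeping the same notation, we now have $\Sg'_{12}=[\mb{P}_0]_{12}$, and \eqref{close} holds with a larger $c$. Fix $\epsilon$ so small that also $c\sqrt\epsilon\le\delta/2$.

The matrix $[\mb{P}_0+\delta\mb{I}]-\Sg'$ is then block diagonal and positive-semidefinite. By adding independent local Gaussian noises, the terminals obtain a pair $\mb{V}=(\mb{X}'',\mb{Y}'')$ whose covariance is exactly $[\mb{P}_0+\delta\mb{I}]$. The conditional mean $\hat{\mb{V}}:=\E[\mb{V}|\mathbb{Z}]$ still has covariance $\hat\Sg'$, and $\hat\Sg'\preceq[\hat{\mb{P}}_0+\delta\mb{I}]$.

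\emph{Step 4: a memoryless eavesdropper.} The residual $\mb{V}-\hat{\mb{V}}$ is independent of $\mathbb{Z}$. Its covariance is the sum of the two positive-semidefinite matrices
\begin{align}
[\hat{\mb{P}}_0+\delta\mb{I}]-\hat\Sg'\qquad\text{and}\qquad[\mb{P}_0-\hat{\mb{P}}_0].
\end{align}
On an enlarged probability space, write the residual as $\mb{N}_1+\mb{N}_2$, where $\mb{N}_1$ and $\mb{N}_2$ are Gaussian with these covariances and $\mb{N}_1,\mb{N}_2,\mathbb{Z}$ are independent. Set $\mb{Z}':=\hat{\mb{V}}+\mb{N}_1$, so that $\mb{V}=\mb{Z}'+\mb{N}_2$.

The vector $\mb{Z}'$ has covariance $[\hat{\mb{P}}_0+\delta\mb{I}]$ and is independent of $\mb{N}_2$. Hence $(\mb{X}'',\mb{Y}'',\mb{Z}')$ consists of $N$ independent copies of one circularly symmetric source, which does not depend on $n$. Its parameters are $\gamma$, $\hat\gamma$, $\sigma^2+\delta$ and $\tau^2+\delta$. By the choice of $\delta$, Lemma~\ref{lem_pow} gives a key of length linear in $N$ that is secret from $\mb{Z}'$.

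Finally, $\mathbb{Z}-\mb{Z}'-\mb{V}-(K,W)$ is a Markov chain, so $H(K|W,\mathbb{Z})\ge H(K|W,\mb{Z}')$. The key is thus secret from all of $\mathbb{Z}$, and by \eqref{linear} its rate is positive. This proves part 1) of Theorem~\ref{thm4}.

\section{Discussion}\label{sec6}
The scheme is not efficient. The degree used in Lemma~\ref{lem_null} is about $\pi/(2|\phi|)$, and the correlation of the powers decays exponentially with the degree. We have not determined how the capacity scales with a small closure phase.

Without a hypothesis such as those of Lemma~\ref{lem_alt}, Theorem~\ref{thm1} does leave a gap. Take $d_X=d_Y=2$ and $d_Z=4$, with $\Sg_X$ and $\Sg_Y$ large and
\begin{align}
\mb{E}_X^{\top}\mb{E}_X=\mb{E}_Y^{\top}\mb{E}_Y=\mb{I},\qquad
\mb{E}_X^{\top}\mb{E}_Y=\frac12\begin{pmatrix}0&1\\-1&0\end{pmatrix},\qquad
\Sg_{XY}=\frac25\,\mb{I}.
\end{align}
For unit vectors $\mb{u},\mb{v}$, the left side of \eqref{test} is at most $\sqrt{0.89}$ when $k=1$ and at most $0.57$ when $k\ge2$. So the power test fails. On the other hand, $\mb{u}=\mb{v}=(1,\ii)^{\top}/\sqrt2$ gives $|\gamma|+|\hat\gamma-\gamma|=0.4+\sqrt{0.41}>1$. By \eqref{Nzeta} and Lemma~\ref{lem_crit} below, the source is not decouplable. We do not know whether it yields key, and so the existence of Gaussian bound information outside the classes treated here remains open.

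\appendices
\section{A Criterion for Decoupling}\label{app_crit}
Put $\mb{D}:=\mb{E}_X^*\mb{E}_Y-\Sg_{XY}$ and, for $|\zeta|=1$,
\begin{align}
\mb{F}(\zeta):=\begin{pmatrix}\mb{E}_X^*\mb{E}_X&\Sg_{XY}+\zeta\mb{D}\\(\Sg_{XY}+\zeta\mb{D})^*&\mb{E}_Y^*\mb{E}_Y\end{pmatrix}.
\end{align}
The quadratic form of $\mb{F}(\zeta)$ at $(\mb{u},\mb{v})$ is $\sigma^2+\tau^2+2\re[\gamma+\zeta(\hat\gamma-\gamma)]$. Multiplying $\mb{u}$ and $\mb{v}$ by complex scalars, we see that
\begin{align}\label{Nzeta}
\mb{F}(\zeta)\succeq\mb{0}\quad\Longleftrightarrow\quad
|\gamma+\zeta(\hat\gamma-\gamma)|\le\sigma\tau\ \text{ for all }\mb{u},\mb{v}.
\end{align}
In particular, $\mb{F}(-1)\succeq\mb{0}$ exactly when the test of degree one fails.

\begin{fact}[Matrix Fej\'er--Riesz theorem \cite{rosenblum}]\label{fact_fr}
If $\mb{F}_0+\zeta\mb{F}_1+\zeta^*\mb{F}_1^*\succeq\mb{0}$ for all $|\zeta|=1$, then this matrix function equals $(\mb{A}+\zeta\mb{B})^*(\mb{A}+\zeta\mb{B})$ for some square matrices $\mb{A}$ and $\mb{B}$.
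\end{fact}

The next lemma is a variant of Ando's theorem on the numerical radius \cite{ando}.
\begin{lemma}\label{lem_crit}
The matrix is decouplable if and only if $\mb{F}(\zeta)\succeq\mb{0}$ for all $|\zeta|=1$.
\end{lemma}
\begin{proof}
Suppose \eqref{dec} holds, and put $\mb{a}=\mb{E}_X\mb{u}$ and $\mb{b}=\mb{E}_Y\mb{v}$. Two applications of the Cauchy--Schwarz inequality give
\begin{align}
|\gamma|+|\hat\gamma-\gamma|=|\mb{a}^*\mb{M}\mb{b}|+|\mb{a}^*(\mb{I}-\mb{M})\mb{b}|\le\|\mb{a}\|\,\|\mb{b}\|,
\end{align}
and \eqref{Nzeta} applies.

Conversely, factor $\mb{F}$ by Fact~\ref{fact_fr}, and partition the columns as $\mb{A}=(\mb{A}_1\ \mb{A}_2)$ and $\mb{B}=(\mb{B}_1\ \mb{B}_2)$. Comparing the coefficients of $\zeta$ gives
\begin{align}
\mb{A}_1^*\mb{B}_2=\mb{D},\qquad\mb{A}_1^*\mb{B}_1=\mb{0},\qquad\mb{A}_2^*\mb{B}_2=\mb{0},\qquad\mb{A}_2^*\mb{B}_1=\mb{0}.
\end{align}
Let $\mb{\Pi}_1$ and $\mb{\Pi}_2$ be the orthogonal projections onto the ranges of $\mb{B}_1$ and $\mb{A}_2$. These ranges are orthogonal, so $\mb{\Pi}:=\mb{\Pi}_1+\mb{\Pi}_2$ is a projection. Also $\mb{\Pi}_1\mb{A}_1=\mb{0}$ and $\mb{\Pi}_2\mb{B}_2=\mb{0}$, so $\mb{A}_1^*\mb{\Pi}\mb{B}_2=\mb{0}$. Therefore
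\begin{align}\label{proj}
(\mb{A}_1+\mb{B}_1)^*(\mb{I}-\mb{\Pi})(\mb{A}_2+\mb{B}_2)=\mb{A}_1^*(\mb{I}-\mb{\Pi})\mb{B}_2=\mb{D}.
\end{align}
The matrices $\mb{A}+\mb{B}$ and $(\mb{E}_X\ \mb{E}_Y)$ have the same Gram matrix $\mb{F}(1)$. Hence $\mb{A}+\mb{B}=\mb{O}\,(\mb{E}_X\ \mb{E}_Y)$ for a partial isometry $\mb{O}$. Set $\mb{M}:=\mb{O}^*\mb{\Pi}\mb{O}$. Then $\mb{0}\preceq\mb{M}\preceq\mb{I}$, and \eqref{proj} gives $\mb{E}_X^*\mb{M}\mb{E}_Y=\mb{E}_X^*\mb{E}_Y-\mb{D}=\Sg_{XY}$.
\end{proof}

\section{Proof of Lemma~\ref{lem_alt}}\label{app_alt}
Assume that the power test fails. Then $\mb{F}(-1)\succeq\mb{0}$ and, by Lemma~\ref{lem_null},
\begin{align}\label{real}
\mb{E}_X\mb{u}=\mb{E}_Y\mb{v}\quad\Longrightarrow\quad\gamma\in\mathbb{R}.
\end{align}
By Lemma~\ref{lem_crit}, it is enough to deduce that $\mb{F}(\zeta)\succeq\mb{0}$ for all $\zeta$.

\emph{Cases (a) and (b).} By symmetry, assume in (a) that the range of $\mb{E}_X$ lies in that of $\mb{E}_Y$, and in (b) that $\mb{E}_X$ has rank at most one. Fix $\mb{u}$ and put $\mb{a}=\mb{E}_X\mb{u}$. The linear functional $\mb{v}\mapsto2\gamma-\hat\gamma$ is bounded in modulus by $\|\mb{a}\|\,\|\mb{E}_Y\mb{v}\|$. So there is a unique $\mb{w}$ in the range of $\mb{E}_Y$ such that
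\begin{align}
2\gamma-\hat\gamma=\mb{w}^*\mb{E}_Y\mb{v}\quad\text{for all }\mb{v},
\end{align}
and $\|\mb{w}\|\le\|\mb{a}\|$.

We claim that $\mb{w}^*\mb{a}$ is real. In case (a), choose $\mb{v}$ with $\mb{E}_Y\mb{v}=\mb{a}$. Then $\mb{w}^*\mb{a}=2\gamma-\|\mb{a}\|^2$, which is real by \eqref{real}. In case (b), the map $\mb{u}\mapsto\mb{w}$ is given by a real matrix and vanishes on the kernel of $\mb{E}_X$. Hence $(\mb{a},\mb{w})=\lambda(\mb{a}_0,\mb{w}_0)$ for some $\lambda\in\mathbb{C}$ and real vectors $\mb{a}_0,\mb{w}_0$, and $\mb{w}^*\mb{a}=|\lambda|^2\mb{w}_0^{\top}\mb{a}_0$.

For $\zeta=e^{2\ii t}$ and any $\mb{v}$,
\begin{align}
\gamma+\zeta(\hat\gamma-\gamma)=\frac{1+\zeta}{2}\,\hat\gamma+\frac{1-\zeta}{2}\,(2\gamma-\hat\gamma)
=e^{\ii t}(\mb{a}\cos t+\ii\mb{w}\sin t)^*\mb{E}_Y\mb{v}.
\end{align}
By the claim, $\|\mb{a}\cos t+\ii\mb{w}\sin t\|^2=\|\mb{a}\|^2\cos^2t+\|\mb{w}\|^2\sin^2t\le\sigma^2$. Now \eqref{Nzeta} gives $\mb{F}(\zeta)\succeq\mb{0}$.

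\emph{Case (c).} Let $\Sg$ be the covariance of the stacked vector $(\mb{X},\mb{Y})$, and let $\Sg_c$ be its conditional covariance given $\mb{Z}=\mb{L}(\mb{X},\mb{Y})$. Put $\mb{\Theta}:=\Sg^{-1}$ and $\mb{U}:={\rm diag}(\mb{I},\zeta\mb{I})$. Comparing blocks shows that
\begin{align}
\mb{F}(\zeta)=\Sg-\mb{U}^*\Sg_c\mb{U}.
\end{align}
The matrix $\Sg^{-1/2}\Sg_c\Sg^{-1/2}$ is the orthogonal projection onto $\Sg^{-1/2}\ker\mb{L}$. If this kernel is trivial, we are done. Otherwise $\Sg_c=\mb{K}\mb{K}^*$, where the columns of $\mb{K}$ form a basis of $\ker\mb{L}$ and $\mb{K}^*\mb{\Theta}\mb{K}=\mb{I}$. Thus $\mb{F}(\zeta)\succeq\mb{0}$ if and only if $\|\Sg^{-1/2}\mb{U}^*\mb{K}\|\le1$, that is, $\mb{K}^*\mb{U}\mb{\Theta}\mb{U}^*\mb{K}\preceq\mb{K}^*\mb{\Theta}\mb{K}$. Equivalently,
\begin{align}\label{ker}
\re(\zeta^*\mb{x}^*\mb{\Theta}_{12}\mb{y})\le\re(\mb{x}^*\mb{\Theta}_{12}\mb{y})
\quad\text{for all complex }(\mb{x},\mb{y})\in\ker\mb{L}.
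\end{align}

Take such a pair $(\mb{x},\mb{y})$. Since \eqref{ker} holds for $\zeta=-1$, we have $\re(\mb{x}^*\mb{\Theta}_{12}\mb{y})\ge0$. Define $(\mb{u},-\mb{v}):=\mb{\Theta}(\mb{x},\mb{y})$. Then $\Sg_{ZX}\mb{u}-\Sg_{ZY}\mb{v}=\mb{L}(\mb{x},\mb{y})=\mb{0}$, so $\gamma$ is real by \eqref{real}. From $\mb{u}=\mb{\Theta}_{11}\mb{x}+\mb{\Theta}_{12}\mb{y}$ and $\mb{x}=\Sg_X\mb{u}-\Sg_{XY}\mb{v}$ we get
\begin{align}
\mb{x}^*\mb{\Theta}_{12}\mb{y}=\mb{u}^*\Sg_X\mb{u}-\gamma^*-\mb{x}^*\mb{\Theta}_{11}\mb{x}\in\mathbb{R}.
\end{align}
Hence $\mb{x}^*\mb{\Theta}_{12}\mb{y}\ge0$, and \eqref{ker} holds for every $\zeta$.

\section{Proof of Theorem~\ref{thm3}}\label{app_dim}
\emph{Part 1).} The covariance matrices that pass the power test form an open set. By Fubini's theorem and Theorem~\ref{thm1}, it suffices to fix all blocks except $\Sg_{XY}$, with $\mb{E}_X$ and $\mb{E}_Y$ of full rank, and to show that the test is passed for all $\Sg_{XY}$ outside a hyperplane.

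The real space $\mathcal{N}:=\{(\mb{u},\mb{v}):\mb{E}_X\mb{u}=\mb{E}_Y\mb{v}\}$ has dimension at least $d_X+d_Y-d_Z\ge2$. Its subspace $\{\mb{u}=\mb{0}\}$ has dimension $\max\{d_Y-d_Z,0\}$ and is therefore proper. So is its subspace $\{\mb{v}=\mb{0}\}$. Choose $(\mb{u}_1,\mb{v}_1)\in\mathcal{N}$ with both components nonzero, and $(\mb{u}_2,\mb{v}_2)\in\mathcal{N}$ linearly independent of it. Then $\mb{u}_1\mb{v}_2^{\top}\ne\mb{u}_2\mb{v}_1^{\top}$, because equality would give $\mb{u}_2=\lambda\mb{u}_1$ and then $\mb{v}_2=\lambda\mb{v}_1$.

The vectors $\mb{u}=\mb{u}_1+\ii\mb{u}_2$ and $\mb{v}=\mb{v}_1+\ii\mb{v}_2$ satisfy $\mb{E}_X\mb{u}=\mb{E}_Y\mb{v}$, and
\begin{align}
\im\gamma=\mb{u}_1^{\top}\Sg_{XY}\mb{v}_2-\mb{u}_2^{\top}\Sg_{XY}\mb{v}_1
\end{align}
is a nonzero linear function of $\Sg_{XY}$. Outside its kernel, Lemma~\ref{lem_null} applies.

\emph{Part 2).} Choose injective $\mb{E}_X$ and $\mb{E}_Y$ whose ranges intersect in dimension at most one. We claim that $\Lambda(\mb{M}):=\mb{E}_X^{\top}\mb{M}\mb{E}_Y$ maps the real symmetric matrices onto the $d_X\times d_Y$ matrices. If $\mb{H}$ is orthogonal to the range of $\Lambda$, then $\mb{E}_X\mb{H}\mb{E}_Y^{\top}$ is antisymmetric. Its range then lies in the ranges of both $\mb{E}_X$ and $\mb{E}_Y$, so its rank is at most one. An antisymmetric matrix has even rank, so this matrix vanishes, and $\mb{H}=\mb{0}$ by injectivity.

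Take $\Sg_Z=\mb{I}$ and $\Sg_{XY}=\Lambda(\frac12\mb{I})$, with $\Sg_X$ and $\Sg_Y$ large enough for positive definiteness. For all nearby covariance matrices, the corresponding map $\Lambda$ is still onto, so its pseudoinverse $\Lambda^+$ varies continuously. The solution $\mb{M}=\frac12\mb{I}+\Lambda^+(\Sg_{XY}-\Lambda(\frac12\mb{I}))$ of $\Lambda(\mb{M})=\Sg_{XY}$ therefore stays between $\mb{0}$ and $\mb{I}$. These sources are decouplable and have $C=0$.

\section{Converses of Theorems~\ref{thm1} and~\ref{thm4}}\label{app_conv}
We use a special case of a bound of Gohari and Anantharam \cite{ga}. Let $J$ be jointly distributed with the sources, with the local randomness independent of all of them. Suppose $\mb{X}^n$ and $\mb{Y}^n$ are independent given $J$. Public discussion preserves conditional independence \cite{maurer,ac}, so $I(K;\hat K|W,J)=0$. Hence
\begin{align}
\log|\mathcal{K}|-\nu_n=H(K|W,\mb{Z}^n)
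&\le H(K|W,J)+I(K;J|W,\mb{Z}^n)\nonumber\\
&\le H(K|\hat K)+I(\mb{X}^n,\mb{Y}^n;J|\mb{Z}^n).
\end{align}
By Fano's inequality, $C=0$ whenever $I(\mb{X}^n,\mb{Y}^n;J|\mb{Z}^n)=o(n)$.

For Theorem~\ref{thm1}, take $J=\mb{J}^n$ from \eqref{J}. This mutual information is then zero.

For Theorem~\ref{thm4}, let $\mb{M}(\omega)$ be the solution of \eqref{dec} for $\mb{S}(\omega)$ with the least Frobenius norm. By uniqueness, $\mb{M}(-\omega)=\overline{\mb{M}(\omega)}$. It is measurable, being the limit as $j\to\infty$ of the minimizer of $\|\mb{M}\|_F^2+j\|\mb{E}_X^*\mb{M}\mb{E}_Y-\mb{S}_{XY}\|_F^2$ over $\mb{0}\preceq\mb{M}\preceq\mb{I}$, which is continuous in the data.

Let $\mathbb{J}$ be the sum of $\mathbb{Z}$ filtered by $\mb{M}^{1/2}\mb{S}_Z^{-1/2}$ and an independent standard white Gaussian process filtered by $(\mb{I}-\mb{M})^{1/2}$. This is a real process with spectral density $\mb{I}$. The errors in estimating $\mathbb{X}$ and $\mathbb{Y}$ from $\mathbb{J}$ have cross-spectrum
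\begin{align}
\mb{S}_{XY}-\mb{S}_{XJ}\mb{S}_{JY}=\mb{S}_{XY}-\mb{E}_X^*\mb{M}\mb{E}_Y=\mb{0}.
\end{align}
So $\mb{X}^n$ and $\mb{Y}^n$ are independent given $\mathbb{J}$.

Let $\mb{S}_c$ be the spectral density of the error in estimating $(\mathbb{X},\mathbb{Y})$ from $\mathbb{Z}$. Then $\det\mb{S}=\det\mb{S}_Z\det\mb{S}_c$. The functions $\log\det\mb{S}_Z$ and $\log\det\mb{S}_c$ have integrable positive parts, so by \eqref{reg} both are integrable. Therefore
\begin{align}
I(\mb{X}^n,\mb{Y}^n;\mathbb{J}|\mb{Z}^n)
&\le h(\mb{X}^n,\mb{Y}^n|\mb{Z}^n)-h(\mb{X}^n,\mb{Y}^n|\mathbb{Z})\nonumber\\
&=\frac12\log\frac{\det\mb{T}_n(\mb{S})}{\det\mb{T}_n(\mb{S}_Z)\det\mb{T}_n(\mb{S}_c)},
\end{align}
which is $o(n)$ by Fact~\ref{fact_det}.

\section{Two Limit Theorems for Toeplitz Matrices}\label{app_toep}
For an integrable Hermitian matrix function $\mb{A}$, let $\mb{T}_n(\mb{A})$ be the matrix with blocks $\frac1{2\pi}\int_{-\pi}^{\pi}e^{\ii(s-t)\omega}\mb{A}(\omega)\,{\rm d}\omega$ for $1\le s,t\le n$. The map $\mb{T}_n$ is linear and preserves order. If $\mb{A}$ is a spectral density, $\mb{T}_n(\mb{A})$ is the covariance of $n$ consecutive samples. We use two forms of Szeg\H{o}'s theorem.

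\begin{fact}[\cite{tz}]\label{fact_dist}
If $\psi$ is real and integrable and $\chi$ is continuous with compact support, the eigenvalues $\lambda_j$ of $\mb{T}_n(\psi)$ satisfy $\frac1n\sum_j\chi(\lambda_j)\to\frac1{2\pi}\int_{-\pi}^{\pi}\chi(\psi(\omega))\,{\rm d}\omega$.
\end{fact}

\begin{fact}[\cite{wm}]\label{fact_det}
If $\mb{A}\succeq\mb{0}$ and both $\mb{A}$ and $\log\det\mb{A}$ are integrable, then $\frac1n\log\det\mb{T}_n(\mb{A})\to\frac1{2\pi}\int_{-\pi}^{\pi}\log\det\mb{A}(\omega)\,{\rm d}\omega$.
\end{fact}

\begin{thebibliography}{99}
\bibitem{maurer} U.~M. Maurer, ``Secret key agreement by public discussion from common information,'' \emph{IEEE Trans. Inf. Theory}, vol.~39, pp.~733--742, 1993.
\bibitem{ac} R.~Ahlswede and I.~Csisz\'ar, ``Common randomness in information theory and cryptography. I. Secret sharing,'' \emph{IEEE Trans. Inf. Theory}, vol.~39, pp.~1121--1132, 1993.
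\bibitem{wo} S.~Watanabe and Y.~Oohama, ``Secret key agreement from vector Gaussian sources by rate limited public communication,'' arXiv:1009.5760, 2010.
\bibitem{lcv} J.~Liu, P.~Cuff, and S.~Verd\'u, ``Key capacity for product sources with application to stationary Gaussian processes,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, 2016; arXiv:1409.5844.
\bibitem{jennison} R.~C. Jennison, ``A phase sensitive interferometer technique for the measurement of the Fourier transforms of spatial brightness distributions of small angular extent,'' \emph{Mon. Not. R. Astron. Soc.}, vol.~118, pp.~276--284, 1958.
\bibitem{mw} U.~M. Maurer and S.~Wolf, ``Unconditionally secure key agreement and the intrinsic conditional information,'' \emph{IEEE Trans. Inf. Theory}, vol.~45, pp.~499--514, 1999.
\bibitem{ow} A.~Orlitsky and A.~Wigderson, ``Secrecy enhancement via public discussion,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 1993.
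\bibitem{ggk} A.~Gohari, O.~G\"unl\"u, and G.~Kramer, ``Coding for positive rate in the source model key agreement problem,'' \emph{IEEE Trans. Inf. Theory}, vol.~66, 2020; arXiv:1709.05174.
\bibitem{pgr} J.~Pauwels, N.~Gisin, and R.~Renner, ``Bipartite bound information exists,'' arXiv:2607.25838, 2026.
\bibitem{naito} M.~Naito, S.~Watanabe, R.~Matsumoto, and T.~Uyematsu, ``Secret key agreement by soft-decision of signals in Gaussian Maurer's model,'' arXiv:0804.2940, 2008.
\bibitem{nav} M.~Navascu\'es, J.~Bae, J.~I. Cirac, M.~Lewenstein, A.~Sanpera, and A.~Ac\'in, ``Key distillation from Gaussian states by Gaussian operations,'' arXiv:quant-ph/0405047, 2004.
\bibitem{ms} A.~Mishra and A.~Senthilkumar, ``Exact limits of classical key distillation for Bell-diagonal states,'' arXiv:2612.06566, 2026.
\bibitem{ga} A.~A. Gohari and V.~Anantharam, ``Information-theoretic key agreement of multiple terminals---Part I,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, pp.~3973--3996, 2010.
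\bibitem{ww} R.~F. Werner and M.~M. Wolf, ``Bound entangled Gaussian states,'' \emph{Phys. Rev. Lett.}, vol.~86, pp.~3658--3661, 2001.
\bibitem{sw} D.~Slepian and J.~K. Wolf, ``Noiseless coding of correlated information sources,'' \emph{IEEE Trans. Inf. Theory}, vol.~19, pp.~471--480, 1973.
\bibitem{hayashi} M.~Hayashi, ``Exponential decreasing rate of leaked information in universal random privacy amplification,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, pp.~3989--4001, 2011.
\bibitem{reed} I.~S. Reed, ``On a moment theorem for complex Gaussian processes,'' \emph{IRE Trans. Inf. Theory}, vol.~8, pp.~194--195, 1962.
\bibitem{rosenblum} M.~Rosenblum, ``Vectorial Toeplitz operators and the Fej\'er--Riesz theorem,'' \emph{J. Math. Anal. Appl.}, vol.~23, pp.~139--147, 1968.
\bibitem{ando} T.~Ando, ``Structure of operators with numerical radius one,'' \emph{Acta Sci. Math. (Szeged)}, vol.~34, pp.~11--15, 1973.
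\bibitem{tz} E.~E. Tyrtyshnikov and N.~L. Zamarashkin, ``Spectra of multilevel Toeplitz matrices: advanced theory via simple matrix relationships,'' \emph{Linear Algebra Appl.}, vol.~270, pp.~15--27, 1998.
\bibitem{wm} N.~Wiener and P.~Masani, ``The prediction theory of multivariate stochastic processes. I. The regularity condition,'' \emph{Acta Math.}, vol.~98, pp.~111--150, 1957.
\end{thebibliography}
\end{document}
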